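# An Asymptotically Uniformly Most Powerful Unbiased Test of Relative Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Two generative models can be compared without likelihoods by testing which has the smaller maximum mean discrepancy (MMD) to held-out data. We determine how much power an unbiased test of this kind can have against each individual alternative. Let $\theta$ be the difference of the squared MMDs and $\sigma$ the standard deviation of its usual estimator. For every bounded kernel, sample size and triple of distributions, every unbiased level-$\alpha$ test has power at most $\alpha+4|\theta|/\sigma$. Under a regularity condition that covers shrinking bandwidths and distributions on manifolds, the exact asymptotic bound is $\Phi(\theta/\sigma-z_\alpha)$, even for a test designed with knowledge of the alternative. A single test attains this bound at all such alternatives. Its $p$-value is exactly uniform whenever the two MMDs are equal, at every sample size and with no condition on the distributions. Relative similarity therefore admits an asymptotically uniformly most powerful unbiased test in a nonparametric regime where one would expect only minimax optimality.

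## 1 Introduction

Generative models without a usable likelihood are often compared through their samples. Bounliphone et al. (2016) made such a comparison into a hypothesis test. Their statistic is a difference of two MMD estimates (Gretton et al., 2012), and its normal approximation is derived for a fixed kernel and for models that stay distinct from the data. They regard a test as calibrated if its $p$-value is uniform at a tie, and they check this by simulation. They also note that the asymptotics of relative tests are unknown when the bandwidth shrinks, as it does for Parzen windows. That case matters when the models differ from the data only at fine scales.

We ask how well the comparison can be made by any test. With a shrinking bandwidth, the customary answer is a minimax rate. In two-sample testing there is a good reason for this: permutation calibrates any statistic, so a test tailored to one alternative can beat an omnibus test there.

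Relative similarity behaves differently. The ties form a quadric, and the power of a test is a polynomial in the three distributions. Calibration forces the power, minus the level, to be divisible by $\theta$. We bound the quotient without any dependence on dimension. This shows that tailoring a calibrated test to the alternative gains nothing asymptotically. We then construct one exactly calibrated test that meets the bound.

Later work on relative tests has added interpretable features (Jitkrittum et al., 2018) and multiple comparisons (Lim et al., 2019). The closest optimality results are minimax. Gerber et al. (2023) treat data close to a mixture of the two models. Song et al. (2026) obtain rates for conditional generators with a fixed kernel and asymptotic level. Li and Yuan (2024) treat shrinking bandwidths in the two-sample problem. Optimality against individual alternatives is classical in the root-$n$ regime (Choi et al., 1996), which includes a fixed kernel with a non-degenerate statistic. Our bounds also hold when the second-order part of the statistic dominates. The usual least favourable priors cannot prove them in this generality, because the bounds fail for tests that are merely conservative (Section 4.2).

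Several ideas come from older work. Divisibility and differential operators underlie the theory of similar tests in exponential families (Wijsman, 1958; Linnik, 1968). The leave-out form of our test appears, for linear constraints, in Hoeffding (1977). Lehmann (1951) constructed strictly unbiased nonparametric tests, and Zhang et al. (2024) study when exact $p$-values exist. Romano and Wolf (2000) combine finite-sample validity with efficiency for a bounded mean. We also use the polynomial norm identity of Newman and Shapiro (1966), Stein's equation (Stein, 1986), the martingale method of Hall (1984), and the link between symmetric statistics and Hermite polynomials (Dynkin and Mandelbaum, 1983).

Section 2 fixes notation, Section 3 states the results, and Section 4 applies them to shrinking bandwidths. The main proofs are in the appendices.

## 2 Background Material

Let $k$ be a continuous, non-constant, positive definite kernel on a separable metric space $\mathcal X$, scaled so that $k(x,x)\le1$. We observe $n\ge2$ independent points from each of a reference distribution $P_x$ and two models $P_y,P_z$, with the three samples independent. Put $V_i=(X_i,Y_i,Z_i)$ and

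$$h(v,v')=k(y,y')-k(z,z')-k(x,y')-k(y,x')+k(x,z')+k(z,x').$$

Then $|h|\le6$, and

$$\theta:=\mathrm E\,h(V_1,V_2)=\mathrm{MMD}^2(P_x,P_y)-\mathrm{MMD}^2(P_x,P_z).$$

The relative MMD statistic is $U=\binom n2^{-1}\sum_{i<j}h(V_i,V_j)$. Write the Hoeffding decomposition as $h(v,v')=\theta+h_1(v)+h_1(v')+h_2(v,v')$, where $h_1(v)=\mathrm E\,h(v,V_1)-\theta$. Then

$$\sigma^2:=\operatorname{Var}U=\frac{4\|h_1\|_2^2}{n}+\frac{2\|h_2\|_2^2}{n(n-1)}.$$

**Problem 1 (Relative similarity).** Test $\theta\le0$ against $\theta>0$.

**Definition 1.** A test is a rejection probability $\varphi\in[0,1]$ computed from the data. Its power is $\beta=\mathrm E\varphi$. At level $\alpha\in(0,1)$, it is *calibrated* if $\beta=\alpha$ for every triple with $\theta=0$. It is *unbiased* if $\beta\le\alpha$ whenever $\theta\le0$ and $\beta\ge\alpha$ whenever $\theta>0$.

Every unbiased test is calibrated (Lemma 1). We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

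**Definition 2.** Let $\|h_2\|_{\rm op}$ be the norm of the integral operator with kernel $h_2$ on $L^2(P_x\times P_y\times P_z)$. Set

$$r=\sigma+\frac{\|h_1\|_\infty}{n},\qquad \omega=\frac1{n^2}\Big(1+\Big\|\sup_v\Big|\sum_{j=1}^nh_2(v,V_j)\Big|\Big\|_2\Big),$$

$$\varepsilon=\frac{\|h_1\|_\infty/n+\|h_2\|_{\rm op}/n+\omega}{\sigma}.$$

Suprema, including $\|h_1\|_\infty$, range over all of $\mathcal X^3$. A sequence of sample sizes, kernels and triples is *regular* if $\varepsilon\to0$.

Regularity says that no single added point and no single eigendirection has an effect comparable with $\sigma$. It implies $n^2\sigma\to\infty$, and hence $n\to\infty$.

The function $h_2$ is a sum of six inner products of centred features, each feature of norm at most 2. By Cauchy–Schwarz, for every kernel,

$$\omega\le13\,n^{-3/2}.\tag{1}$$

In particular, a fixed kernel and triple with $\|h_1\|_2>0$ give $\varepsilon=O(n^{-1/2})$.

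## 3 Power Envelope of Calibrated Tests and a Test That Attains It

In the first theorem, the test may be chosen with knowledge of the triple at which its power is evaluated.

**Theorem 1 (Power envelope).**

(a) For every kernel, sample size and triple, every test calibrated at level $\alpha$ satisfies
$$\sigma\,|\beta-\alpha|\le4|\theta|\qquad\text{and}\qquad r\,|\beta-\alpha|\le27|\theta|.$$

(b) Along a regular sequence with $\theta/\sigma\to t\in[0,\infty)$, every sequence of tests calibrated at level $\alpha$ satisfies
$$\limsup\beta\le\Phi(t-z_\alpha).$$

We now construct the matching test. For a finite list $D=(v_i)$, let $H$ be the matrix $(h(v_i,v_j))$ with its diagonal set to zero. Let $R_i$ be its row sums and $\|H\|$ its operator norm. Define

$$S=\sum_{i<j}H_{ij},\quad A=\sum_iR_i^2,\quad Q=\sum_{i<j}H_{ij}^2,\quad \Gamma=A-Q,\quad N=A+Q,$$

$$b=1+\|H\|+\sup_v\Big|\sum_jh(v,v_j)\Big|+\sup_v\Big(\sum_jh(v,v_j)^2\Big)^{1/2}.$$

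Fix an integer $M\ge2$ and a number $L\ge1$. Assign each $V_i$ independently to a pilot list $D_1$ with probability $1/M$, and otherwise to $D_2$. Subscripts 1 and 2 on the statistics above indicate the list. The pilot determines a scale $s>0$ as follows:

$$\hat\Gamma=(M-1)^3(A_1-2Q_1)+(M-1)^2Q_1,\qquad \hat N=N_1+b_1^2,$$

$$\mathcal E=\{Lb_1^2\le\hat N\le4\hat\Gamma\},\qquad s^2=\begin{cases}\hat\Gamma&\text{on }\mathcal E,\\ L\hat N&\text{otherwise.}\end{cases}$$

For $l=1,\dots,M$, let

$$w_l(t)=\binom{M-1}{l-1}(1-\Phi(t))^{l-1}\Phi(t)^{M-l},\qquad g_l(t)=\frac1{\Phi'(t)}\int_t^\infty\Big(w_l-\frac1M\Big)d\Phi.$$

Thus $w_l(t)$ is the probability that $t$ ranks $l$th from the top when pooled with $M-1$ independent standard normal draws. Finally, put

$$\Psi_l=\frac1s\sum_{\substack{i<j\\ i,j\in D_2}}h(V_i,V_j)\,g_l\Big(\frac{S(D_2\setminus\{i,j\})}{s}\Big),\qquad \pi_l=\frac1M+\Big(1-\frac1M\Big)\mathrm E_{\rm split}\Psi_l.\tag{2}$$

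Here $\mathrm E_{\rm split}$ averages over the assignment with the data held fixed. Draw $l$ with probability $\pi_l$, and then draw $p$ uniformly from $((l-1)/M,\,l/M]$. Some randomization is unavoidable, since a calibrated test must reject with probability $\alpha$ when all three distributions are the same point mass.

**Theorem 2 (An exactly calibrated test).** For every $M$ there are constants $L$ and $C$, depending only on $M$, such that $(\pi_l)$ is a probability vector for every data set and the following hold.

(a) For every kernel, sample size, triple and $\alpha\in(0,1)$, the difference $\Pr(p\le\alpha)-\alpha$ has the sign of $\theta$. In particular, $p$ is exactly uniform when $\theta=0$.

(b) For every kernel, sample size and triple with $\theta\ge C(r+\omega)$, we have $\Pr(p\le1/M)\ge1-3/M$.

(c) For each $\alpha$ there are numbers $\delta_M\to0$ such that, along every regular sequence with $\theta/\sigma\to t\in[0,\infty]$,
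$$\limsup\big|\Pr(p\le\alpha)-\Phi(t-z_\alpha)\big|\le\delta_M.$$

By Theorems 1(a) and 2(b) and (1), the gap that calibrated tests need at any given triple is $r$, up to an additive $O(n^{-3/2})$ and constants depending only on the error probabilities. Under regularity the match is exact.

**Theorem 3 (Uniformly most powerful test).** Fix $\alpha$. Let $k_n$ be kernels, and let $\mathcal P_n$ be sets of triples with $\theta\ge0$ and $\sup_{\mathcal P_n}\varepsilon\to0$. There are tests $\varphi_n^*$, each unbiased over all triples, whose powers satisfy

$$\sup_{P\in\mathcal P_n}\big|\beta_{\varphi_n^*}(P)-\Phi(\theta/\sigma-z_\alpha)\big|\to0,\qquad \sup_{P\in\mathcal P_n}\ \sup_{\varphi\text{ calibrated}}\big(\beta_\varphi(P)-\beta_{\varphi_n^*}(P)\big)\to0.$$

## 4 Model Selection with a Shrinking Bandwidth

### 4.1 Gaussian Kernels and Parzen Windows

Take $k(x,x')=\exp(-|x-x'|^2/\lambda^2)$ on $\mathbb R^d$. The squared MMD is then proportional to the squared $L^2$ distance between Gaussian Parzen smoothings. Partition $\mathbb R^d$ into a grid of cubes of side $\lambda$.

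**Proposition 1.** Fix $a>0$ and $d_0\in(0,d]$. Suppose that $P_x+P_y+P_z$ gives each cube mass at most $a\lambda^{d_0}$, and that $P_y$ is carried by at most $a\lambda^{-d_0}$ cubes. For small $\lambda$,
$$\varepsilon\le C_{a,d}\Big(\lambda^{d_0/4}+\frac1{n\lambda^{d_0/2}}\Big).$$
Hence Theorem 3 applies to this class whenever $\lambda\to0$ and $n^2\lambda^{d_0}\to\infty$.

The class includes bounded densities on a cube and on a compact smooth $d_0$-dimensional submanifold. The densities need not be smooth, and either model may coincide with the data. The condition $n^2\lambda^{d_0}\to\infty$ says only that the expected number of pairs within distance $\lambda$ diverges.

*Proof.* Put $\eta=\lambda^{d_0}$. The sum over cubes $c$ of $\sup_{x'\in c}k(x,x')$ is at most $C_d$. Thus $\sup_v\mathrm E|h(v,V_1)|\le C\eta$. This bounds $\|h_1\|_\infty$ and, by Schur's test, $\|h_2\|_{\rm op}$ by $C\eta$.

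Keeping only the $(y,y')$ component of $h_2$ gives
$$\|h_2\|_2^2\ge\mathrm E\,k(Y_1,Y_2)^2-C\eta^2\ge e^{-2d}\sum_cP_y(c)^2-C\eta^2\ge e^{-2d}\eta/a-C\eta^2.$$
So $\sigma\ge\sqrt\eta/(Cn)$ for small $\lambda$.

Let $n_c$ count the observations in cube $c$. Then $\sup_v|\sum_jh_2(v,V_j)|\le C\max_cn_c+Cn\eta$. Fourth factorial moments give $\mathrm E\sum_c(n_c-3)_+^4\le Cn^4\eta^3$. Hence $n^2\omega\le C(1+n\eta^{3/4})$. Substitute these bounds in Definition 2. ∎

### 4.2 Discussion

**The variance estimate matters.** Along regular sequences with bounded $\theta/\sigma$, equation (11) in Appendix C gives $\Gamma/\operatorname{Var}S\to1$ in probability. By Lemma 3, the quadratic-time rule $S>z_\alpha\sqrt{\max(\Gamma,0)}$ therefore reaches the envelope asymptotically, although it is not exactly calibrated.

The first-order plug-in variance, which is the paired form of the estimate of Bounliphone et al. (2016), uses $A-4S^2/n$ in place of $\Gamma$. By (11), it counts the $h_2$ term twice. When that term dominates, the limiting power is $\Phi(t-\sqrt2z_\alpha)$. At $\alpha=0.05$ and $t=2$ this is $0.37$, against an envelope of $0.64$.

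**Calibration cannot be dropped from Theorem 1.** Use the linear kernel on the unit ball of $\mathbb R^n$. Put $\ell=\log(1/\alpha)$ and $c=4\ell+\sqrt{2\ell}$. Reject when all $X_i$ and $Z_i$ are zero, all $|Y_{i1}|\le n^{-1/2}$, and $\sum_iY_{i1}\ge c$.

Suppose that this rule rejects with probability above $\alpha$. Then each of the events $X\ne0$, $Z\ne0$ and $|Y_{11}|>n^{-1/2}$ has probability below $\ell/n$. Hoeffding's inequality for the truncated coordinates gives $\mathrm EY_{11}>3\ell/n$. Hence $|\mathrm EY-\mathrm EX|>2\ell/n>|\mathrm EZ-\mathrm EX|$, so $\theta>0$. The rule therefore has level $\alpha$.

Now let $P_x=P_z=\delta_0$. Give $Y$ independent coordinates $\pm n^{-1/2}$, all centred except the first, which has mean $c'/n$ for a fixed $c'>c$. The rule has power at least $1-e^{-(c'-c)^2/2}$. However, $\theta=c'^2/n^2$ and $\sigma^2\ge2/n^3$. By Theorem 1(a), every calibrated test has power $\alpha+O(n^{-1/2})$ at this triple.

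## 5 Conclusion

For regular problems, including those with a shrinking bandwidth, the ratio $\theta/\sigma$ determines the best asymptotic power of an unbiased relative similarity test at each alternative. One test achieves that power while remaining exactly calibrated for all distributions.

The test is a theoretical construction: it averages over all splits, and its constants have not been optimized. We have treated equal sample sizes only. Outside the regular regime, for example with a fixed kernel when both models are very close to the data, we obtain exact calibration and the finite-sample bounds, but no sharp envelope.

## References

- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Bounliphone, W., Belilovsky, E., Blaschko, M. B., Antonoglou, I. and Gretton, A. (2016). A test of relative similarity for model selection in generative models. *ICLR*.
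- Choi, S., Hall, W. J. and Schick, A. (1996). Asymptotically uniformly most powerful tests in parametric and semiparametric models. *Ann. Statist.* 24.
- Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.* 11.
- Gerber, P. R., Jiang, T., Polyanskiy, Y. and Sun, R. (2023). Kernel-based tests for likelihood-free hypothesis testing. *NeurIPS*.
- Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *JMLR* 13.
- Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14.
- Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Ann. Statist.* 5.
- Jitkrittum, W. et al. (2018). Informative features for model comparison. *NeurIPS*.
- Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.* 22.
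- Lenglart, E. (1977). Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B* 13.
- Li, T. and Yuan, M. (2024). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *JMLR* 25.
- Lim, J. N., Yamada, M., Schölkopf, B. and Jitkrittum, W. (2019). Kernel Stein tests for multiple model comparison. *NeurIPS*.
- Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. AMS.
- Newman, D. J. and Shapiro, H. S. (1966). Certain Hilbert spaces of entire functions. *Bull. Amer. Math. Soc.* 72.
- Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge.
- Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28.
- Song, Y., Ma, X., Yang, Y. and Shao, X. (2026). Comparing and ranking conditional generative models via expected conditional maximum mean discrepancy. arXiv:2612.17659.
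- Stein, C. (1986). *Approximate Computation of Expectations*. IMS.
- Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29.
- Zhang, Z., Ramdas, A. and Wang, R. (2024). On the existence of powerful p-values and e-values for composite hypotheses. *Ann. Statist.* 52.

## Appendix A. Detailed Derivation of the Power Envelope

**Notation.** Let $\Omega$ consist of three disjoint copies of $\mathcal X$, called sheets, carrying $P_x$, $P_y$ and $P_z$. Call the resulting measure $P^\oplus$, and list the observations as $O_1,\dots,O_{3n}\in\Omega$. From the form of $h$,
$$h_1(v)=\sum_{o\in v}\kappa_1(o),\qquad h_2(v,v')=\sum_{o\in v,\,o'\in v'}\kappa_2(o,o'),$$
where $\kappa_1$ and $\kappa_2$ have mean zero on each sheet in each argument, and $|\kappa_2|\le4$.

By independence of the coordinates, $\kappa_1$ and $\kappa_2$ have the same $L^2$ norms as $h_1$ and $h_2$, and $\|\kappa_2\|_{\rm op}=\|h_2\|_{\rm op}$. Integrating out two coordinates of $v$ gives
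$$\|\kappa_1\|_\infty\le\|h_1\|_\infty\le3\|\kappa_1\|_\infty,\qquad \sqrt n\,\sup_o\|\kappa_2(o,\cdot)\|_2\le n^2\omega.$$
Adding to $P^\oplus$ a signed measure $\xi$ of mass zero on each sheet changes $\theta$ to
$$\theta+2\int\kappa_1\,d\xi+\iint\kappa_2\,d\xi\,d\xi.\tag{3}$$

### A.1 Divisibility of the Power Function

Let $\mathcal A$ be the affine span of finitely many probability measures on $\mathcal X$. Both $\theta$ and the power $\beta$ of any test extend to polynomials on $\mathcal A^3$.

**Lemma 1.** If a test is calibrated or unbiased, then $\beta-\alpha=\theta G$ on $\mathcal A^3$ for some polynomial $G$. In particular, unbiased tests are calibrated.

*Proof.* Since $k$ is not constant, we may enlarge $\mathcal A$ by two point masses so that $\theta\not\equiv0$. Choose $\bar P\in\mathcal A$ with a neighbourhood in $\mathcal A$ consisting of probability measures, and take $(\bar P,\bar P,\bar P)$ as the origin. Then $\theta$ is a quadratic form. It is indefinite, because exchanging the models reverses its sign.

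The polynomial $B=\beta-\alpha$ vanishes at the zeros of $\theta$ near the origin. For an unbiased test this follows by continuity, since every zero of an indefinite form is a limit of points where the form is positive. The zero set is a cone, so $B$ vanishes on all of it.

Choose coordinates in which $\theta=z_1^2-q(z')$, with $q>0$ on a nonempty open set. Division in $z_1$ gives $B=\theta G+z_1B_1(z')+B_0(z')$. Wherever $q>0$, the remainder vanishes at both points $z_1=\pm\sqrt q$. So $B_0$ and $B_1$ vanish on an open set, and hence identically. ∎

### A.2 A Division Inequality

For real polynomials, define $\langle F,G\rangle=(F(\partial)G)(0)=\sum_\gamma\gamma!\,F_\gamma G_\gamma$, where $\gamma$ ranges over multi-indices. Multiplication by $F$ has adjoint $F(\partial)$. If $F$ is homogeneous of degree $i$, then $\|F\|^2$ is $i!$ times the squared Euclidean norm of its symmetric tensor. Symmetrization is a contraction, so for homogeneous $F,G$ of degrees $i,j$,
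$$\|FG\|^2\le\binom{i+j}{i}\|F\|^2\|G\|^2.\tag{4}$$

**Lemma 2.** Let $\vartheta(z)=\vartheta_0+a\cdot z+z^{\top}\Lambda z$ with $\Lambda$ symmetric, and put $\varsigma^2=|a|^2+2\|\Lambda\|_F^2$. The degree-$j$ part $G_j$ of any polynomial $G$ satisfies
$$\varsigma^2\|G_j\|^2\le7(j+1)\|\vartheta G\|^2.$$

*Proof.* Leibniz's rule gives $\vartheta(\partial)(\vartheta G)=\sum_\gamma\frac1{\gamma!}(\partial^\gamma\vartheta)\cdot(\partial^\gamma\vartheta)(\partial)G$. Pairing with $G$ yields the Newman–Shapiro identity
$$\|\vartheta G\|^2=\sum_\gamma\frac1{\gamma!}\|(\partial^\gamma\vartheta)(\partial)G\|^2.$$
The terms with $|\gamma|=2$ give $\sqrt2\|\Lambda\|_F\|G\|\le\|\vartheta G\|$.

If $a\ne0$, put $e=a/|a|$. The terms with $|\gamma|=1$ and Cauchy–Schwarz give $\||a|G+2(\Lambda e)\cdot\nabla G\|\le\|\vartheta G\|$. Take the degree-$j$ part and use the adjoint form of (4):
$$|a|\,\|G_j\|\le\|\vartheta G\|+2\sqrt{j+1}\,\|\Lambda\|_F\|G_{j+1}\|\le\big(1+\sqrt{2j+2}\big)\|\vartheta G\|.$$
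Add the squares of the two bounds, and use $1+(1+\sqrt{2j+2})^2\le7(j+1)$. ∎

### A.3 Proof of Theorem 1(a)

Choose an orthonormal basis $f_1,f_2,\dots$ for the functions in $L^2(P^\oplus)$ that have mean zero on each sheet. Take each $f_i$ bounded and supported on one sheet. For $z\in\mathbb R^d$, perturb the triple by the density $1+n^{-1/2}\sum_{i\le d}z_if_i$. The likelihood ratio, possibly signed, is
$$\mathcal L_z=\prod_{j=1}^{3n}\Big(1+n^{-1/2}\sum_{i\le d}z_if_i(O_j)\Big).$$
Put $B(z)=\mathrm E[(\varphi-\alpha)\mathcal L_z]$ and $I(F)=F(\partial)\mathcal L_z|_{z=0}$. Then
$$\langle F,B\rangle=\mathrm E[(\varphi-\alpha)I(F)].\tag{5}$$

For a monomial, $I(z_{i_1}\cdots z_{i_m})$ is $n^{-m/2}$ times the sum of $f_{i_1}(O_{j_1})\cdots f_{i_m}(O_{j_m})$ over distinct indices $j_1,\dots,j_m$. These variables are orthogonal for different monomials. Moreover $\mathrm EI(z^\gamma)^2\le\gamma!$, because at most $n^{|\gamma|}$ index tuples contribute and each is correlated with exactly $\gamma!$ tuples. Hence $\|I(F)\|_2\le\|F\|$. Taking $F=B$ in (5) gives $\|B\|\le1$.

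By (3), the parameter of the perturbed triple is a quadratic polynomial $\vartheta(z)$ with $\vartheta(0)=\theta$. As $d$ increases to exhaust the basis, the quantity $\varsigma^2$ of Lemma 2 tends to
$$\bar\sigma^2=\frac{4\|h_1\|_2^2}n+\frac{2\|h_2\|_2^2}{n^2}\in\big[(1-1/n)\sigma^2,\ \sigma^2\big].$$
Lemma 1 gives $B=\vartheta G$, and Lemma 2 gives $\varsigma|\beta-\alpha|=\varsigma|\theta||G(0)|\le\sqrt7|\theta|$. Therefore $\sigma|\beta-\alpha|\le\sqrt{14}|\theta|\le4|\theta|$.

For the second inequality, fix $o\in\Omega$. Replace the distribution $P$ on its sheet by $P+\zeta(\delta_o-P)/n$, with $\zeta\in\mathbb C$. Along this line, $B=\vartheta G$ by Lemma 1, and $\vartheta$ has linear coefficient $2\kappa_1(o)/n$. On $|\zeta|=1$, the total variation of the product measure bounds $|B|$ by $(1+2/n)^n\le e^2$.

The Mahler measure of a polynomial is the geometric mean of its modulus on the unit circle. It is multiplicative. By Jensen's formula it is at least the modulus of the constant term, and for degree at most two it is at least half the modulus of the linear coefficient. Hence $|G(0)||\kappa_1(o)|/n\le e^2$. It follows that $|\beta-\alpha|\,\|h_1\|_\infty/n\le3e^2|\theta|\le23|\theta|$. Adding the first inequality completes the proof. ∎

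### A.4 Hermite Limits

Put $f=2\kappa_1/(n\bar\sigma)$ and $u=2\kappa_2/(n^2\bar\sigma)$. In this subsection, function norms refer to the measure $nP^\oplus$. Then $\|f\|_2^2+\frac12\|u\|_2^2=1$, and
$$\|f\|_\infty+\|u\|_\infty+\sup_o\|u(o,\cdot)\|_2+\|u\|_{\rm op}\le C\varepsilon.\tag{6}$$
Give a singleton $\{i\}$ the weight $f(O_i)$ and a pair $\{i,i'\}$ the weight $u(O_i,O_{i'})$. Let $m_j$ be the sum, over unordered families of $j$ disjoint singletons or pairs, of the product of their weights. Set $m_0=1$.

With $\psi=(\vartheta-\theta)/\varsigma$ from the first part of A.3, $I(\psi^j)/j!$ is the same sum formed from the projected and renormalized weights. Its factors involve disjoint observations, so it converges to $m_j$ in $L^2$ as $d$ increases. Since $\|\psi\|=1$, (4) gives $\mathrm Em_j^2\le C_j$.

Define the Hermite polynomials by $e^{xw-x^2/2}=\sum_jx^j\mathrm{He}_j(w)/j!$.

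**Lemma 3.** Along a regular sequence, $m_1$ and $(U-\theta)/\sigma$ converge in law to $\mathcal N(0,1)$. For each $j$, $m_j-\mathrm{He}_j(m_1)/j!\to0$ in probability.

*Proof.* Write $m_1=\sum_kd_k$, where $d_k=f(O_k)+\sum_{i<k}u(O_i,O_k)$. These are martingale differences for the natural filtration $(\mathcal F_k)$, and $\sum_k\mathrm Ed_k^2\to1$. Given $O_k$, the terms with $i<k$ are independent and centred. So (6) gives $\sum_k\mathrm Ed_k^4\le C\varepsilon^2$.

Let $u_i=u(O_i,\cdot)$, and let $\Pi_k$ be restriction to the sheet of $O_k$. Then
$$\mathrm E[d_k^2\mid\mathcal F_{k-1}]=\frac1n\Big\|\Pi_k\Big(f+\sum_{i<k}u_i\Big)\Big\|_2^2.$$
The squared norm has variance at most
$$C\Big(\sum_i\mathrm E\langle\Pi_kf,u_i\rangle^2+\sum_{i\ne i'}\mathrm E\langle\Pi_ku_i,u_{i'}\rangle^2+\sum_i\mathrm E\|u_i\|_2^4\Big).$$
The three sums are at most $\|u\|_{\rm op}^2\|f\|_2^2$, $\|u\|_{\rm op}^2\|u\|_2^2$ and $C\varepsilon^2\|u\|_2^2$. Each is $O(\varepsilon^2)$. Thus the predictable variation of $m_1$ tends to 1 in $L^2$, and the martingale central limit theorem gives $m_1\Rightarrow\mathcal N(0,1)$.

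The variable $(U-\theta)/\bar\sigma$ differs from $m_1$ only by omitting the pairs within each $V_i$ and multiplying the other pairs by $n/(n-1)$. The difference has variance $O(1/n)$, which proves the claim for $U$.

We also have $\sum_kd_k^2\to1$ and $\max_k|d_k|\to0$ in probability, so the higher power sums tend to zero. By Newton's identities, the elementary symmetric polynomials satisfy $e_j(d_1,\dots,d_{3n})-\mathrm{He}_j(m_1)/j!\to0$ in probability.

It remains to compare $m_j$ with $e_j$. Let $m_j^{(k)}=\mathrm E[m_j\mid\mathcal F_k]$, which is the sum restricted to indices at most $k$. Let $\Delta_{ik}$ be the sum of the terms of $m_{j-1}^{(k-1)}$ that involve $i$. Then
$$m_j^{(k)}-m_j^{(k-1)}=m_{j-1}^{(k-1)}d_k-\eta_k,\qquad \eta_k=\sum_{i<k}u(O_i,O_k)\Delta_{ik}.$$
Terms with different index sets are orthogonal, and each involves at most $2j$ indices. Hence $\sum_i\mathrm E\Delta_{ik}^2\le C_j$.

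Let $\mathbf T=(\langle u_i,u_{i'}\rangle)$ be the Gram matrix. Its diagonal entries are $O(\varepsilon^2)$, and its off-diagonal part has expected squared Frobenius norm $O(\varepsilon^2)$. So $\|\mathbf T\|\to0$ in probability, and
$$\sum_k\mathrm E[\eta_k^2\mid\mathcal F_{k-1}]\le\|\mathbf T\|\cdot\frac1n\sum_{k,i}\Delta_{ik}^2\to0\quad\text{in probability}.$$

The martingale $E_j^{(k)}=m_j^{(k)}-e_j(d_1,\dots,d_k)$ has increments $E_{j-1}^{(k-1)}d_k-\eta_k$, and $E_0\equiv0$. If $\max_k|E_{j-1}^{(k)}|\to0$ in probability, then so does the predictable variation of $E_j$. By the inequality of Lenglart (1977), a martingale started at zero whose predictable variation tends to zero in probability has maximum modulus tending to zero in probability. Induction on $j$ finishes the proof. ∎

### A.5 Proof of Theorem 1(b)

Work first with finite $d$. Write $\psi=a\cdot z+z^\top\Lambda z$, where now $|a|^2+2\|\Lambda\|_F^2=1$. For large $d$, $\|\Lambda\|_{\rm op}\le2\varepsilon$. Differentiation gives
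$$\psi(\partial)\psi^j=j\psi^{j-1}+2j\psi^{j-1}a^\top\Lambda z+j(j-1)\psi^{j-2}\big(a^\top\Lambda a+4a^\top\Lambda^2z+4z^\top\Lambda^3z\big).$$
By (4), the last two terms have norm $O_j(\varepsilon)$. Pairing with $\psi^{j-1}$ gives, by induction, $\|\psi^j\|^2=j!+O_j(\varepsilon)$.

Put $t'=\theta/\varsigma$ and $F_J=\sum_{j\le J}(-t')^j\psi^j/j!$. The sum telescopes:
$$(t'+\psi(\partial))F_J=t'(-t')^J\psi^J/J!+O_J(\varepsilon).$$
The error is measured in polynomial norm and is uniform for bounded $t'$.

Since $B=\varsigma(t'+\psi)G$, we have $\langle F_J,B\rangle=\varsigma\langle(t'+\psi(\partial))F_J,G\rangle$. Only the parts of $G$ of degree at most $2J$ contribute. Apply Lemma 2, $\|B\|\le1$ and (5), and then let $d$ increase. With $t_n=\theta/\bar\sigma\to t$, we obtain
$$\Big|\mathrm E\Big[(\varphi-\alpha)\sum_{j\le J}(-t_n)^jm_j\Big]\Big|\le\sqrt7(2J+1)\frac{|t_n|^{J+1}}{\sqrt{J!}}+O_J(\varepsilon).\tag{7}$$

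Pass to a subsequence along which $\beta$ tends to its upper limit and $(\varphi,m_1)$ converges in law to some $(\varphi_\infty,W)$. Here $W$ is standard normal. The $m_j$ are bounded in $L^2$, so Lemma 3 lets us take the limit in (7), replacing $m_j$ by $\mathrm{He}_j(W)/j!$. Now let $J\to\infty$. The Hermite series converges in $L^2$, and the right side tends to zero. Therefore
$$\mathrm E\big[\varphi_\infty e^{-tW-t^2/2}\big]=\alpha.$$
Thus $\mathrm E[\varphi_\infty\mid W]$ is a level-$\alpha$ test of $\mathcal N(-t,1)$ against $\mathcal N(0,1)$. The Neyman–Pearson lemma gives $\mathrm E\varphi_\infty\le\Phi(t-z_\alpha)$. ∎

## Appendix B. Calibration of the Test

Formula (2) has the correct expectation by construction. The work is to show that $\pi_l\ge0$ for every data set, however atypical.

### B.1 Stein's Equation

We have $\int w_l\,d\Phi=1/M$ and $tg_l(t)-g_l'(t)=w_l(t)-1/M$. The standard representation of this solution (Nourdin and Peccati, 2012, Chapter 3) is
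$$g_l(t)=\int_0^1\mathrm E\,w_l'\big(xt+\sqrt{1-x^2}\,W\big)\,dx,\qquad W\sim\mathcal N(0,1).$$
So $g_l$ and all its derivatives are bounded, and $\sum_lg_l=0$. Also $\sum_{l\le j}g_l>0$ for $1\le j<M$, because $\sum_{l\le j}w_l$ has positive derivative.

Define $\tilde w_l(t)=1/M+tg_l(t)$. Rearranging the definition of $g_l$ gives
$$\tilde w_l(t)=\Big(1+\frac{t\Phi(t)}{\Phi'(t)}\Big)\int_t^\infty w_l\,d\Phi+\Big(1-\frac{t(1-\Phi(t))}{\Phi'(t)}\Big)\int_{-\infty}^tw_l\,d\Phi.$$
Both brackets are positive by Mills' inequality. So $(\tilde w_l(t))$, like $(w_l(t))$, is a probability vector. As $t\to\infty$, both $w_1(t)$ and $\tilde w_1(t)$ tend to 1.

### B.2 Two Deterministic Estimates

For any list, put $q_i=\sum_jH_{ij}^2\le\|H\|^2$ and $\nu^4=\sum_iR_i^4+\|H\|^2N$. Then $|R_i|\le\nu$. Since $\|H\|^2\le2Q$, we also have $|H_{ij}|\le\|H\|\le2\nu$.

Deleting point $i$ reduces $Q$ by $q_i$ and reduces $A$ by $R_i^2+2(HR)_i-q_i$. The squares of these changes sum to at most $C\nu^4$. The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_i\mathrm E(F-F_i)^2$ for a function $F$ of independent variables, whenever $F_i$ does not depend on the $i$th variable (Boucheron et al., 2013, Theorem 3.1). Hence
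$$\operatorname{Var}A+\operatorname{Var}Q\le C\,\mathrm E\nu^4.\tag{8}$$
This holds both for an i.i.d. list and for an independently thinned fixed list.

**Lemma 4.** Let $g$ have bounded second and third derivatives. For any list and any $s>0$, with $T=S/s$,
$$\Big|\frac1s\sum_{i<j}H_{ij}\,g\Big(\frac{S-R_i-R_j+H_{ij}}s\Big)-Tg(T)+\frac{\Gamma}{s^2}g'(T)\Big|\le C_g\frac\nu s\Big(\frac N{s^2}+\frac{N^{3/2}}{s^3}\Big).$$

*Proof.* Rescale $H$ so that $s=1$. Taylor's theorem gives
$$\begin{aligned}g(S-R_i-R_j+H_{ij})={}&g(S-R_i)+g(S-R_j)-g(S)+H_{ij}g'(S)\\&+R_iR_jg''(S)+O\big(\nu|H_{ij}|+\nu|R_iR_j|\big).\end{aligned}$$
Multiply by $H_{ij}$ and sum over $i<j$. The first two terms give $\sum_iR_ig(S-R_i)=2Sg(S)-Ag'(S)+O(\nu A)$. The next two give $-Sg(S)+Qg'(S)$. The fifth is $O(\|H\|A)$. By Cauchy–Schwarz, the remainder is $O(\nu Q+\nu\sqrt Q\,A)$. ∎

### B.3 The Pilot Controls the Whole Sample

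Fix the data, so that only the split is random. We write $\Xi$ for any nonnegative random variable whose moments are bounded by constants depending only on $M$ and the order of the moment. Sums, products and positive powers of such variables are again of this kind.

By hypercontractivity (O'Donnell, 2014, Chapter 10), a polynomial of degree at most three in the split indicators has each $L^q$ norm bounded by $C_{M,q}$ times its $L^2$ norm. Its modulus is therefore at most $\Xi$ times its $L^2$ norm.

**Lemma 5.** For every data set,
$$N_2\le\Xi\hat N,\qquad \nu_2^4\le\Xi b_1^2\hat N,\qquad |\Gamma_2-\hat\Gamma|\le\Xi b_1\hat N^{1/2}.$$

*Proof.* Statistics without a list subscript refer to the full data. Let $\chi_j$ indicate that $j$ is in the pilot. Put $q_*=\max_iq_i$ and $K=\max_i|R_i|+\|H\|$.

*Step 1: $K\le\Xi b_1$.* Take $i$ with $q_i=q_*$. The sum $\sum_j\chi_jH_{ij}^2$ is at most $b_1^2$, by choosing $v=V_i$ in the definition of $b_1$. It has mean $q_*/M$ and standard deviation at most $6\sqrt{q_*}$. Thus $q_*/M\le b_1^2+\Xi\sqrt{q_*}$. Since $b_1\ge1$, this gives $\sqrt{q_*}\le\Xi b_1$.

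Next take $i$ maximizing $|R_i|$. The sum $\sum_j\chi_jH_{ij}$ has modulus at most $b_1+6$, mean $R_i/M$, and standard deviation at most $\sqrt{q_*}$. So $|R_i|\le\Xi b_1$.

Finally, take a unit vector $x$ with $|x^\top Hx|=\|H\|$. The sum $\sum_{i,j}\chi_i\chi_jx_ix_jH_{ij}$ has modulus at most $b_1$ and mean $x^\top Hx/M^2$. Its variance is at most
$$C\sum_ix_i^2(Hx)_i^2+C\sum_{i,j}x_i^2x_j^2H_{ij}^2\le Cq_*.$$
So $\|H\|\le\Xi b_1$.

*Step 2: concentration.* In either sublist, the $i$th row sum has $L^q$ norm at most $C_{M,q}(R_i^2+q_i)^{1/2}$, and the operator norm is at most $\|H\|$. Since $R_i^2+q_i\le K^2$, Minkowski's inequality gives, for $a=1,2$,
$$N_a\le\Xi N,\qquad \nu_a^4\le\Xi K^2N.$$
By (8) and hypercontractivity,
$$|A_a-\mathrm EA_a|+|Q_a-\mathrm EQ_a|\le\Xi K\sqrt N.\tag{9}$$

*Step 3: comparison of means.* The statistic $A-2Q$ is a sum over triples of distinct indices, and $Q$ is a sum over pairs. Thinning with retention probability $\rho$ multiplies their expectations by $\rho^3$ and $\rho^2$. Hence $\mathrm E\hat\Gamma=\mathrm E\Gamma_2$ and $\mathrm EN_1\ge N/M^3$.

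By (9), $N/M^3\le N_1+\Xi K\sqrt N$. Thus $N\le\Xi(N_1+K^2)\le\Xi\hat N$. Also by (9), $|\Gamma_2-\hat\Gamma|\le\Xi K\sqrt N$. Combining these bounds with Steps 1 and 2 proves the lemma. ∎

### B.4 Proof of Theorem 2(a)

Let $T=S_2/s$. On $\mathcal E$, we have $s^2\ge\hat N/4$ and $b_1^2\le\hat N/L$. Off $\mathcal E$, we have $s^2=L\hat N$ and $b_1^2\le\hat N$. Since $|\Gamma_2|\le N_2$, Lemma 5 gives in both cases
$$N_2/s^2\le\Xi,\qquad \nu_2/s\le\Xi L^{-1/4},\qquad \big|\Gamma_2/s^2-\mathbf 1_{\mathcal E}\big|\le\Xi L^{-1/2}.$$

Define the probability vector
$$\pi_l^*=\mathrm E_{\rm split}\big[\mathbf 1_{\mathcal E}w_l(T)+\mathbf 1_{\mathcal E^c}\tilde w_l(T)\big].$$
Deleting points $i,j$ changes $S$ to $S-R_i-R_j+H_{ij}$. So Lemma 4 applied to $D_2$, together with Stein's equation, gives
$$\big|1/M+\mathrm E_{\rm split}\Psi_l-\pi_l^*\big|\le C_ML^{-1/4}$$
for every data set. Choose $L$ so that the right side is at most $M^{-2}$. Then
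$$\pi_l=M^{-2}+(1-1/M)\big(1/M+\mathrm E_{\rm split}\Psi_l\big)\ge0.$$
The $\pi_l$ sum to one because $\sum_lg_l=0$. We also obtain
$$\mathrm{TV}(\pi,\pi^*)\le2/M.\tag{10}$$

Now condition on the split and average over the data. In each term of (2), $h(V_i,V_j)$ is independent of both $s$ and $S(D_2\setminus\{i,j\})$. For $1\le m<M$, therefore,
$$\Pr\Big(p\le\frac mM\Big)=\frac mM+\Big(1-\frac1M\Big)\theta\;\mathrm E\sum_{\substack{i<j\\ i,j\in D_2}}\frac1s\sum_{l\le m}g_l\Big(\frac{S(D_2\setminus\{i,j\})}s\Big).$$
The expectation is strictly positive by B.1. The distribution function of $p$ is linear between grid points, so (a) follows. ∎

## Appendix C. Power of the Test

By (10), it is enough to study the $p$-value $p^*$ drawn from $\pi^*$, at a cost of $2/M$ in probability. Given the split, $D_1$ and $D_2$ are i.i.d. samples, of sizes $n_1$ and $n_2$.

### C.1 Proof of Theorem 2(b)

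For an i.i.d. list of size $m\le n$,
$$\mathrm EQ=\binom m2\big(\theta^2+2\|h_1\|_2^2+\|h_2\|_2^2\big),\qquad \mathrm E(A-2Q)=m(m-1)(m-2)\big(\theta^2+\|h_1\|_2^2\big).$$
In particular, $\mathrm EN\le C(n^4\sigma^2+n^3\theta^2)$.

Put $b_0=n|\theta|+2n\|h_1\|_\infty+n^2\omega$. The Hoeffding decomposition and Jensen's inequality bound the $L^2$ norm of the first supremum in $b$ by $b_0$. For the second, write $\sum_jh(v,V_j)^2$ as the mean square of a randomly signed sum, and separate the positive and negative signs. This bounds its $L^2$ norm by $2b_0$.

Since $\|H\|^2\le2Q$ and $s^2\le C_M\hat N$, we obtain
$$\mathrm Es^2\le C_M\big(n^4(r+\omega)^2+n^3\theta^2\big).$$

Suppose that $\theta\ge C(r+\omega)$. As $\omega\ge n^{-2}$ and $\theta\le6$, a large $C$ forces a large $n$. Then $n_2\ge n/3$ with probability close to one. For such splits, $S_2$ has mean at least a constant times $n^2\theta$ and standard deviation at most $n^2\sigma$. By the Chebyshev and Markov inequalities, $T\to\infty$ in probability as $C\to\infty$, uniformly in the kernel, sample size and triple. By B.1, a sufficiently large $C$ gives $\Pr(p^*\le1/M)\ge1-1/M$. Now apply (10). ∎

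### C.2 Proof of Theorem 2(c)

If $t=\infty$, apply part (b) with $M\ge1/\alpha$, noting that $r+\omega\le(1+\varepsilon)\sigma$. So let $t<\infty$, and put $\tau=n^2\sigma\to\infty$.

For an i.i.d. list of size $m\le n$, C.1 gives $\mathrm EN=O(\tau^2)$ and $b_0=o(\tau)$. Consequently
$$n\sup_v\mathrm Eh(v,V_1)^2=o(\tau^2),\qquad \sup_v\mathrm E[R_i^2\mid V_i=v]=o(\tau^2).$$
Regularity also gives $n\|h\|_{\rm op}=o(\tau)$.

Given $V_i$, the row sum $R_i$ is a sum of independent bounded terms. Hence
$$\mathrm E[R_i^4\mid V_i]\le C\big(1+\mathrm E[R_i^2\mid V_i]\big)\mathrm E[R_i^2\mid V_i],$$
and so $\mathrm E\sum_iR_i^4=o(\tau^4)$. Separating closed four-step walks with distinct vertices from those with a repeated vertex gives
$$\mathrm E\|H\|^4\le\mathrm E\operatorname{tr}H^4\le n^4\|h\|_{\rm op}^2\|h\|_2^2+C\big(1+n\sup_v\mathrm Eh(v,V_1)^2\big)\mathrm EQ=o(\tau^4).$$

By (8) and Cauchy–Schwarz, $\operatorname{Var}A+\operatorname{Var}Q\le o(\tau^4)+o(\tau^2)\|N\|_2$. Together with $\mathrm EN=O(\tau^2)$, this first gives $\|N\|_2=O(\tau^2)$, and then shows that both variances are $o(\tau^4)$. We conclude that
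$$A-2Q=m^3\|h_1\|_2^2+o_P(\tau^2),\qquad Q=\tfrac12m^2\|h_2\|_2^2+o_P(\tau^2),\qquad b=o_P(\tau).\tag{11}$$

Condition on any sequence of splits with $|n_1/n-1/M|\le n^{-1/3}$. Such splits have probability tending to one. By (11),
$$\hat\Gamma=\operatorname{Var}S_2+o_P(\tau^2),\qquad c_M\tau^2-o_P(\tau^2)\le\hat N\le3\hat\Gamma+o_P(\tau^2),$$
for some $c_M>0$. Since $b_1=o_P(\tau)$, it follows that $\Pr(\mathcal E)\to1$.

The regularity index at sample size $n_2$ is $O(\varepsilon)$, so Lemma 3 applies to $D_2$. Along subsequences, $T\Rightarrow\mathcal N(t',1)$ with $(1-1/M)t\le t'\le t$.

On $\mathcal E$, the binomial form of $w_l$ gives $\mathrm E[(p^*-\Phi(-T))^2\mid T]\le C/M$. The limit law of $T$ has density at most one. So the limiting value of $\Pr(p^*\le\alpha)$ differs from $\Phi(t'-z_\alpha)$ by an amount tending to zero as $M\to\infty$, uniformly in $t'$. Finally,
$$\sup_{t\ge0}\big|\Phi(t-z_\alpha)-\Phi((1-1/M)t-z_\alpha)\big|\to0\qquad(M\to\infty).$$
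Together with (10), this proves (c). ∎

### C.3 Proof of Theorem 3

By Theorem 2(c) and compactness of $[0,\infty]$, for each $M$ there is $e_M>0$ such that
$$\big|\Pr(p\le\alpha)-\Phi(\theta/\sigma-z_\alpha)\big|\le\delta_M+1/M\qquad\text{whenever }\theta\ge0\text{ and }\varepsilon\le e_M.$$
Choose $M_n\to\infty$ so slowly that $\sup_{\mathcal P_n}\varepsilon\le e_{M_n}$ for all large $n$. Let $\varphi_n^*$ reject when the $p$-value with parameter $M_n$ is at most $\alpha$. This test is unbiased by Theorem 2(a), and it satisfies the first assertion.

The supremum in the second assertion is nonnegative, because $\varphi_n^*$ is itself calibrated. If it did not tend to zero, there would be triples and calibrated tests whose power exceeds $\Phi(\theta/\sigma-z_\alpha)$ by a fixed positive amount along a subsequence. Pass to a further subsequence with $\theta/\sigma\to t\in[0,\infty]$. The case $t=\infty$ is impossible because power is at most one, and the case $t<\infty$ contradicts Theorem 1(b). ∎
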